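# POLICY ITERATION WITH POLYNOMIALLY MANY ORDINAL QUESTIONS IN FINITE STATE, FINITE ACTION DYNAMIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

We study a discounted dynamic program with $n$ states and $m$ state-action pairs whose parameter is known only to lie in a given set. The sole further information is ordinal: for the incumbent policy, a decision maker says, without error, which changes of a single action are improvements. We construct a deterministic policy iteration rule that makes one improving change at a time and reaches an exactly optimal policy after polynomially many changes. The number of changes is $O(Nn^3\log m)$ when transitions are known and rewards are affine in $N$ parameters. It is $O(mn^4\log m)$ for a Markov decision process whose rewards, transitions and discount factor are all unknown, and a similar bound holds for turn-based stochastic games. These bounds are independent of the numerical data, including the discount factor. They limit changes and questions, not computation: the rule remembers all answers and may compute for a long time between questions. For known rational transitions and affine rewards we give a second rule that runs in time polynomial in the encoding length. We also obtain a deterministic ordinal simplex rule with quasi-polynomially many pivots for bounded, nondegenerate linear programs.

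---

White and El-Deib (1986) modeled imprecise preferences by letting the rewards of a dynamic program depend on a parameter confined to a set. Their algorithms find the policies that are optimal for some member of that set. They observed that further assessment might leave a single candidate, but did not ask how much assessment this would take. We answer that question under three requirements:

1. the decision maker states no numbers and compares only deterministic, stationary policies;
2. each comparison is between the incumbent policy and a policy that differs from it in one state;
3. the incumbent is replaced only by such a neighbor, and only when the neighbor is preferred.

A procedure meeting these requirements is a form of policy iteration that sees only the signs of the test quantities. We call it an *ordinal rule*.

Questions of this kind go back to Zionts and Wallenius (1976), whose method for multiple objective linear programs converges finitely. Regan and Boutilier (2009) and Weng and Zanuttini (2013) developed assessment procedures for Markov decision processes. Kane, Lovett and Moran (2019) and Cohen-Addad et al. (2025) showed that polynomially many comparisons suffice to maximize an unknown linear function over a known set of 0–1 vectors. Their comparisons are not restricted to neighbors of an improving incumbent.

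Ordinal rules have also been studied as algorithms, mostly with negative results. Simple index rules take exponentially many steps (Melekopoglou and Condon 1994). So does Zadeh's history-based rule (Disser, Friedmann and Hopp 2023), and the standard randomized rules are superpolynomial (Friedmann, Hansen and Zwick 2011). Disser et al. (2025) proved superpolynomial bounds for whole classes of ranking-based rules with restricted memory. Howard's rule, which also uses magnitudes, is polynomial for a fixed discount factor (Ye 2011) but not in general (Fearnley 2010; Zhong and Ye 2026).

To our knowledge, the best earlier upper bounds for ordinal rules that do not involve the discount factor are as follows. For randomized rules they are subexponential, of the form $\exp(O(\sqrt{n\log m}))$ (Kalai 1992a; Ludwig 1995; Matoušek, Sharir and Welzl 1996; Hansen and Zwick 2015). For deterministic rules they are exponential (Mansour and Singh 1999), even when arbitrary policies may be examined (Szabó and Welzl 2001). Weber and Widmer (2023) raised the question of whether one can exploit the fact that the signs come from a numerical problem, and showed that one can for a special class.

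In this paper we show that a deterministic ordinal rule needs only polynomially many steps. The rule forecasts answers by a majority vote of the models not yet excluded. This is the halving method of learning theory (Littlestone 1988), and its combination with small consistency tests appears in Hegedűs (1995) and Hellerstein et al. (1996). The main new step is to show that an informative policy can always be *reached* by a short sequence of improving changes, although the forecast need not describe any dynamic program.

Section 1 defines the model. Section 2 gives the rule and bounds its length in terms of the number of possible answer patterns, which we count in Section 3. Section 4 considers computation, Section 5 treats side constraints, and Section 6 concludes.

## 1. The Ordinal Model

We work in the framework of Denardo (1967), with the following notation:

- $S=\{1,\ldots,n\}$ is the *state space*.
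- $A(i)$ is the finite, nonempty *action space* in state $i$, and $m=\sum_i|A(i)|\ge2$.
- $\Lambda=\prod_iA(i)$ is the set of *policies*.
- $\mathscr P$ is an arbitrary nonempty set of *parameter values*.
- $h(i,\rho,a,v)$ is the *one-transition value function*, where $\rho\in\mathscr P$, $a\in A(i)$ and $v\in\mathbf R^n$.

Logarithms are to base 2. We make two assumptions.

**A1.** If $v\le v'$, then $h(i,\rho,a,v)\le h(i,\rho,a,v')$.

**A2.** For each $\rho$ there is a $\beta<1$ such that $|h(i,\rho,a,v)-h(i,\rho,a,v')|\le\beta\|v-v'\|_\infty$ for all $i,a,v,v'$.

Fix $\rho$ and let $[H_\lambda v](i)=h(i,\rho,\lambda(i),v)$. The value $f_\lambda$ of policy $\lambda$ is the unique fixed point of $H_\lambda$. Iterating $H_\lambda$ shows that

$$H_\lambda v\ge v\ \Rightarrow\ f_\lambda\ge H_\lambda v,\qquad H_\lambda v\le v\ \Rightarrow\ f_\lambda\le v.\tag{1}$$

The *report* at $\lambda$ is

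$$R_\rho(\lambda)=\{(i,a):h(i,\rho,a,f_\lambda)>f_\lambda(i)\}.$$

It never contains $(i,\lambda(i))$. To *assess* a policy is to obtain its report under the true parameter value. The *switch* $(i,a)$ replaces the action in state $i$ by $a$. An ordinal rule knows $h$ and $\mathscr P$, assesses each incumbent, and selects a switch from the current report on the basis of all reports so far.

A *subproblem* is a set $F=\prod_iF(i)$ with $\emptyset\ne F(i)\subseteq A(i)$. We call $(i,a)$ a *pair of* $F$ if $a\in F(i)$. A policy $\lambda\in F$ is *$F$-optimal* if $f_\lambda\ge f_\mu$ for all $\mu\in F$, and *optimal* if this holds with $F=\Lambda$. The following facts are standard. We prove them because we allow ties.

**Lemma 1.** *Fix $\rho$ and a subproblem $F$, and let $\lambda\in F$.*

*(a) Let $\lambda'$ result from the switch $(i,a)$. If $(i,a)\in R_\rho(\lambda)$, then $f_{\lambda'}\ge f_\lambda$, strictly in state $i$. Otherwise $f_{\lambda'}\le f_\lambda$.*

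*(b) An $F$-optimal policy exists, and $\lambda$ is $F$-optimal if and only if $R_\rho(\lambda)$ contains no pair of $F$.*

*(c) If $\omega$ is $F$-optimal and $\lambda$ is not, then $(i,\omega(i))\in R_\rho(\lambda)$ for some $i$.*

*(d) Suppose $(i,a)$ is the only pair of $F$ in $R_\rho(\lambda)$, and let $F^+=\{\mu\in F:\mu(i)=a\}$. Then every $F^+$-optimal policy is $F$-optimal.*

**Proof.** (a) The vector $H_{\lambda'}f_\lambda-f_\lambda$ vanishes outside state $i$. Apply (1).

(b) If the report contains no pair of $F$, then $H_\mu f_\lambda\le f_\lambda$, and hence $f_\mu\le f_\lambda$, for all $\mu\in F$. The converse follows from (a). By (a), a sequence of improving switches in $F$ cannot cycle, so it ends at an $F$-optimal policy.

(c) Otherwise $H_\omega f_\lambda\le f_\lambda$. Then $f_\omega\le f_\lambda$, and $\lambda$ is $F$-optimal.

(d) By (b) and (c), an $F$-optimal policy $\omega$ has $\omega(i)=a$. Every $F^+$-optimal policy therefore has value at least $f_\omega$. ∎

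By (a), a report consists of the answers to $m-n$ questions of the form "starting in state $i$, is $\lambda'$ strictly preferred to $\lambda$?" Any initial distribution that gives all states positive probability would produce the same answers.

## 2. An Ordinal Policy Iteration Procedure

Call the function $R_\rho(\cdot)$ the *type* of $\rho$. There are finitely many types. Let $Q$ be their number.

A *forecast* is a function $\hat R$ that assigns sets of state-action pairs to some of the policies and has the following property:

> For any $\lambda,\mu$ in its domain, there is a $\rho\in\mathscr P$ with $R_\rho(\lambda)=\hat R(\lambda)$ and $R_\rho(\mu)=\hat R(\mu)$. (2)

Different pairs of policies may require different values of $\rho$.

A *forecast path* of length $t\ge0$ is a sequence $\lambda_0,\ldots,\lambda_t$ such that, for $s<t$, the policy $\lambda_s$ is in the domain and $\lambda_{s+1}$ results from a switch in $\hat R(\lambda_s)$. A policy in $F$ is *$F$-terminal* if it is outside the domain or its forecast contains no pair of $F$.

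The procedure is as follows.

0. Assess the initial policy. Let $\mathscr C$ be the set of types that agree with its report.
1. If the incumbent's report is empty, stop.
2. For each policy $\mu$ at which more than half of the types in $\mathscr C$ give the same report, let $\hat R(\mu)$ be that report. Leave $\hat R$ undefined elsewhere.
3. Choose a shortest forecast path from the incumbent to a $\Lambda$-terminal policy.
4. Follow the path, assessing each new incumbent, until the path ends or a report differs from its forecast. Delete from $\mathscr C$ all types contradicted by the reports, and go to Step 1.

Two strict majorities intersect, so Step 2 defines a function satisfying (2).

**Proposition 1.** *Assume A1 and A2. For every true parameter value and every initial policy, the procedure makes only improving switches and stops at an optimal policy after at most*

$$\tfrac12\,n(n+3)\,(1+\log Q)$$

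*switches. If arbitrary policies may be assessed, then $1+\log Q$ assessments suffice to obtain an empty report.*

The proof depends on the next lemma. Its induction is the familiar recursion on facets (Kalai 1992a; Matoušek, Sharir and Welzl 1996), which can produce exponentially long paths. Here the first recursive call is used only to locate a target. Its path is then discarded in favor of a direct route.

Call a state $i$ *free* in $F$ if $|F(i)|>1$, and let $\ell(k)=k(k+3)/2$.

**Lemma 2.** *Let $\hat R$ be a forecast, let $F$ have $k$ free states, and let $\lambda\in F$. There is a forecast path in $F$ of length at most $\ell(k)$ from $\lambda$ to an $F$-terminal policy.*

**Proof.** We use induction on $\sum_i|F(i)|$. If $k=0$, the pairs of $F$ are the pairs $(i,\lambda(i))$. No report at $\lambda$ contains these, so $\lambda$ is $F$-terminal.

Let $k\ge1$ and choose a pair $(i,a)$ of $F$ with $a\ne\lambda(i)$. Split $F$ into the subproblems

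$$F^-=\{\mu\in F:\mu(i)\ne a\},\qquad F^+=\{\mu\in F:\mu(i)=a\}.$$

By induction, a forecast path in $F^-$ of length at most $\ell(k)$ leads from $\lambda$ to an $F^-$-terminal policy $\omega$. If $\omega$ is outside the domain, it is $F$-terminal and we are done.

Otherwise, retain $\omega$ and begin a new path at $\lambda$. Suppose its current policy $\mu\in F^-$ is not $F^-$-terminal. Then $\mu$ is in the domain, and (2) gives a $\rho$ that matches the forecast at both $\mu$ and $\omega$. For this $\rho$, Lemma 1(b) shows that $\omega$ is $F^-$-optimal and $\mu$ is not. By Lemma 1(c), $\hat R(\mu)$ contains a pair $(j,\omega(j))$. Extend the path by this switch.

Each extension stays in $F^-$ and reduces the number of disagreements with $\omega$. After at most $k$ extensions, the new path therefore reaches an $F^-$-terminal policy $\mu$. If $\mu$ is $F$-terminal, we are done.

If it is not, then $\mu$ is in the domain and $(i,a)$ is the only pair of $F$ in $\hat R(\mu)$. Make this switch, which leads into $F^+$. Since $F^+$ has $k-1$ free states, at most $\ell(k-1)$ further switches lead to an $F^+$-terminal policy $\nu$.

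If $\nu$ is outside the domain, it is $F$-terminal. If it is in the domain, choose a $\rho$ that matches the forecast at $\mu$ and $\nu$. For this $\rho$ the policy $\nu$ is $F^+$-optimal, and hence $F$-optimal by Lemma 1(d). Thus $\hat R(\nu)$ contains no pair of $F$, and $\nu$ is again $F$-terminal. The total length is at most $k+1+\ell(k-1)=\ell(k)$. ∎

**Proof of Proposition 1.** Call an execution of Steps 2–4 a round. By Lemma 2, the path in Step 3 exists and has length at most $\ell(n)$.

At the start of a round, every type in $\mathscr C$ gives the true report at the incumbent. Thereafter the procedure continues along the path only while reports agree with the forecast. Every switch made therefore belongs to a true report and is an improvement.

Consider the last report of a round. If it equals the forecast, the path has ended at a terminal policy in the domain. The report is then empty, and the policy is optimal. In every other case the report is given by at most half of the types in $\mathscr C$, so $|\mathscr C|$ is at least halved. The true type is never deleted. Hence there are at most $1+\log Q$ rounds.

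For the second assertion, start with all $Q$ types. In each round form the majority forecast and assess one $\Lambda$-terminal policy, which exists by Lemma 2. Each nonempty report at least halves $|\mathscr C|$. ∎

**Example 1.** The second bound cannot be improved as a function of $Q$. Let $A(i)=\{0,1\}$ and $\mathscr P=\{0,1\}^n$. Let $h(i,\rho,a,v)$ equal $v(i-1)/2$ if $a=\rho_i$ and $0$ otherwise, where $v(0)=1$. A report identifies only the first state in which the policy differs from $\rho$, and $Q=2^n$. Given a deterministic procedure, choose $\rho_t$ to differ from the action in state $t$ of the $t$-th policy assessed. That report depends only on $\rho_1,\ldots,\rho_t$, so the choice is well defined. The first $n$ reports are then nonempty.

We remark that the proof of Lemma 2 also applies to unique sink orientations of the $n$-cube, which Szabó and Welzl (2001) characterized by a condition on pairs of vertices. Read "sink of the face $F$" for "$F$-optimal." Property (c) holds because otherwise the face spanned by $\lambda$ and $\omega$ would have two sinks, and (d) follows from (c) and uniqueness. Foniok et al. (2014) showed that $2^{O(n^3)}$ orientations arise from P-matrix linear complementarity problems. The sink of any such orientation can therefore be found with $O(n^3)$ vertex evaluations. This answers the question of Weber and Widmer (2023) as far as the number of evaluations is concerned.

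## 3. Examples: Imprecise Rewards, Transitions and Discounting

We now bound $Q$ in three cases.

**Case 1: imprecise rewards.** This is the discounted model of White and El-Deib. Here $\mathscr P\subseteq\mathbf R^N$ with $N\ge1$, and

$$h(i,\rho,a,v)=h^1(i,a)+h^2(i,a)\rho+\sum_jh^3(i,a)_j\,v(j).$$

The functions $h^1,h^2,h^3$ are known, $h^3\ge0$, and $\sum_jh^3(i,a)_j<1$.

**Case 2: an unknown Markov decision process.** Here

$$h(i,\rho,a,v)=r(i,a)+\sum_jq_{ij}(a)\,v(j).$$

The parameter lists all rewards $r$ and all discounted transition probabilities $q$. It is known only that $q\ge0$ and $\sum_jq_{ij}(a)<1$.

**Case 3: an unknown game.** An opponent answers each action with one of $J$ responses:

$$h(i,\rho,a,v)=\min_{1\le b\le J}\Big\{r(i,a,b)+\sum_jq_{ij}(a,b)\,v(j)\Big\}.$$

The parameter again lists all $r$ and $q$, under the same restrictions. This case includes discounted turn-based zero-sum stochastic games, and it reduces to Case 2 when $J=1$.

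All three cases satisfy A1 and A2.

**Proposition 2.** *The following bounds hold, with absolute constants, for every parameter value and every initial policy.*

| Case | Improving switches made by the procedure | Assessments if arbitrary policies may be assessed |
|---|---|---|
| 1 | $O(Nn^3\log m)$ | $O(Nn\log m)$ |
| 2 | $O(mn^4\log m)$ | $O(mn^2\log m)$ |
| 3 | $O(mJn^4\log(mJ))$ | $O(mJn^2\log(mJ))$ |

**Proof.** As in Foniok et al., we count sign patterns. If $s\ge N$, then $s$ real polynomials of degree at most $D\ge1$ in $N$ variables take at most $(8eDs/N)^N$ sign patterns in $\{-,0,+\}^s$ (Warren 1968, in the form given by Goldberg and Jerrum 1995). Repeating each polynomial $N$ times gives the bound $(8eDs)^N$ for every $s\ge1$.

In Case 1, $f_\lambda$ is affine in $\rho$. The type is thus determined by the signs of the $m|\Lambda|\le m^{n+1}$ affine functions $h(i,\rho,a,f_\lambda)-f_\lambda(i)$. Hence $Q\le(8e\,m^{n+1})^N$.

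In Case 3, fix a policy $\lambda$ and a response function $\sigma:S\to\{1,\ldots,J\}$. Let $r_{\lambda\sigma}$ and $q_{\lambda\sigma}$ be the associated vector and matrix. Put $u=(I-q_{\lambda\sigma})^{-1}r_{\lambda\sigma}$ and

$$T_{\lambda\sigma}(i,a,b)=r(i,a,b)+\sum_jq_{ij}(a,b)\,u(j)-u(i).$$

Since $T_{\lambda\sigma}(i,\lambda(i),\sigma(i))=0$, we have $u=f_\lambda$ if and only if $T_{\lambda\sigma}(i,\lambda(i),b)\ge0$ for all $i$ and $b$. Some $\sigma$ has this property, namely one attaining the minima in $H_\lambda f_\lambda$. For any such $\sigma$, the pair $(i,a)$ is in $R_\rho(\lambda)$ if and only if $T_{\lambda\sigma}(i,a,b)>0$ for all $b$.

The type is therefore determined by the signs of the quantities $T_{\lambda\sigma}(i,a,b)$, of which there are at most $(mJ)^{n+1}$. The determinant of $I-q_{\lambda\sigma}$ is positive, because $I-tq_{\lambda\sigma}$ is nonsingular for $0\le t\le1$. By Cramer's rule, its product with $T_{\lambda\sigma}(i,a,b)$ is a polynomial of degree at most $n+1$ in the $mJ(n+1)$ components of $\rho$. Consequently

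$$Q\le\big[8e(n+1)(mJ)^{n+1}\big]^{mJ(n+1)}.$$

Setting $J=1$ covers Case 2. Proposition 1 now gives the table. ∎

In Case 2 the rule depends only on the state and action sets. One fixed deterministic ordinal rule thus solves every discounted Markov decision process on those sets in polynomially many switches. In particular, the known superpolynomial lower bounds cannot be extended to all history-dependent ordinal rules.

## 4. Computational Requirements

Proposition 2 does not limit the work in Steps 2 and 3. The next result addresses computation, at the price of bounds that depend on encoding length. Part (a) adapts the cutting plane method for learning from counterexamples (Maass and Turán 1994).

**Proposition 3.** *(a) In Case 1 with rational $h^1,h^2,h^3$, there is an ordinal rule that reaches an optimal policy in time polynomial in the encoding length of these data, for every real $\rho$.*

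*(b) In Cases 2 and 3, suppose the unknown instance is rational and has encoding length at most a known bound $L$. There is an ordinal rule that reaches an optimal policy in $O(n^2L)$ switches using space polynomial in $L$. If $\mathrm P=\mathrm{NP}$, there is such a rule running in time polynomial in $L$.*

**Proof.** (a) For $z=(z_0,z')\in\mathbf R^{N+1}$, consider the program with the given $h^3$ and rewards $z_0h^1+h^2z'$. Let $g_{\lambda ia}(z)$ be the quantity whose positivity puts $(i,a)$ in the report at $\lambda$ for this program. It is linear in $z$, and its coefficients can be computed in polynomial time. For the true $\rho$, define a polyhedron $K$ by the following inequalities, one for each $\lambda,i,a$:

$$g_{\lambda ia}(z)\ge1\ \text{ if }(i,a)\in R_\rho(\lambda),\qquad g_{\lambda ia}(z)\le0\ \text{ otherwise.}$$

It contains a large multiple of $(1,\rho)$.

We use the following theorem (Grötschel, Lovász and Schrijver 1988, Chapter 6). Given a separation oracle for a nonempty rational polyhedron, and a bound on the encoding length of each defining inequality, one can find a point of the polyhedron in time polynomial in the dimension and that bound.

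Given a rational $z$, compute by linear programming a policy $\omega$ that is optimal for $z$. While the incumbent $\lambda$ is not optimal for $z$, Lemma 1(c) supplies a pair $(i,a)$ with $a=\omega(i)$ and $g_{\lambda ia}(z)>0$. If this pair is in the true report, make the switch. If it is not, return the inequality $g_{\lambda ia}\le0$, which $z$ violates.

Unless an inequality has been returned, the incumbent is optimal for $z$ after at most $n$ switches. If its true report is empty, stop altogether. Otherwise return $g_{\lambda ia}\ge1$ for a pair in that report; $z$ violates this inequality.

This routine acts as a separation oracle for $K$ until it stops at an optimal policy. If a point of $K$ is found first, call the routine at that point. No inequality can then be returned, so it stops.

(b) Run the procedure with the valid encodings of length at most $L$ in place of the types. There are fewer than $2^{L+1}$ of them, and the proof of Proposition 1 is unchanged. The report of a given encoding at a given policy is computable in polynomial time by linear programming. The history has polynomial length and determines $\mathscr C$. Steps 2 and 3 can therefore be carried out in polynomial space by enumerating encodings, reports, and paths of length at most $\ell(n)$.

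Suppose $\mathrm P=\mathrm{NP}$. The number of strings passing a polynomial-time test can then be estimated, to any fixed relative error, in deterministic polynomial time (Stockmeyer 1985). Estimate to within $0.05$ the fraction of $\mathscr C$ that gives report $R$ at $\mu$, and set $\hat R(\mu)=R$ if the estimate exceeds $0.55$.

Each forecast report is given by a strict majority, so (2) holds. Outside the domain, each report is given by a fraction at most $0.6$. Evaluating $\hat R$ is an NP search problem and so takes polynomial time. The same is then true of finding a path of length at most $\ell(n)$ to a terminal policy. Every round but the last multiplies $|\mathscr C|$ by at most $0.6$, so there are $O(L)$ rounds. ∎

Thus a proof that all ordinal rules with polynomial work per step need a number of switches superpolynomial in $L$ would imply $\mathrm P\ne\mathrm{NP}$.

## 5. The Constrained Case

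A discounted Markov decision process with constraints on expected costs is a linear program in state-action frequencies. Its bases no longer form a product set, so Lemma 2 does not apply. We treat a general program

$$\max\{cx:Mx=b,\ x\ge0\},$$

where $M$ has $p$ rows, $m>p\ge1$ columns and rank $p$. We assume that the feasible set is bounded and that every basic feasible solution has exactly $p$ positive components.

The *report* at a feasible basis lists the adjacent feasible bases with strictly greater objective value. An ordinal rule knows only $p$, $m$, an initial feasible basis, and the reports at the bases it has visited.

**Proposition 4.** *There is a deterministic ordinal rule that solves every such bounded, nondegenerate program in $m^{O(\log m)}$ improving pivots.*

As before, we need a lemma on forecasts. Its recursion is that of Kalai and Kleitman (1992), in the monotone form of Kalai (1992b). Define

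$$G(d,0)=G(0,t)=0,\qquad G(d,t)=2G(d,t-1)+G(d-1,t)+1.$$

This function is nondecreasing in both arguments, and induction gives $G(d,t)\le2^t\binom{d+t}{t}-1$. Put

$$t^*=\lfloor\log m\rfloor+1,\qquad G^*=G(m-p,t^*)=m^{O(\log m)},\qquad W=m(G^*+1).$$

A forecast now assigns reports to some $p$-element sets of variables, which we call bases. We require that any $W$ or fewer bases in its domain be feasible, and have the forecast reports, in a single program of the above kind.

Let $Z$ be a set of variables. A *$Z$-path* is a forecast path whose bases are all disjoint from $Z$. A basis disjoint from $Z$ is *$Z$-terminal* if it is outside the domain or has no forecast successor disjoint from $Z$.

**Lemma 3.** *Let $B$ be a basis disjoint from $Z$, let $d=m-p-|Z|$, and let $0\le t\le t^*$. Consider the bases reachable from $B$ by $Z$-paths of length at most $G(d,t)$. Either*

*(i) one of them is $Z$-terminal, or*

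*(ii) at least $2^t$ variables outside $Z$ are each nonbasic in one or more of them.*

**Proof.** We use induction on $d+t$. If $d=0$, every nonbasic variable is in $Z$, so (i) holds at $B$. If $t=0$ and $d\ge1$, then (ii) holds at $B$.

Let $d,t\ge1$ and suppose that both alternatives fail. All the reachable bases are then in the domain. By the case $(d,t-1)$, there is a set $X$ of $2^{t-1}$ variables outside $Z$ such that each $j\in X$ is nonbasic in a basis $B_j$ within $G(d,t-1)$ steps of $B$.

Apply the case $(d-1,t)$ to $B_j$ and $Z\cup\{j\}$. Its second alternative would imply (ii). Hence a $(Z\cup\{j\})$-terminal basis $U_j$ lies within $G(d-1,t)$ further steps. Since $U_j$ is not $Z$-terminal, it has a forecast successor $U_j'$ disjoint from $Z$.

Apply the case $(d,t-1)$ to $U_j'$ and $Z$. The bases so reached are within $G(d,t)$ steps of $B$, so none is $Z$-terminal. At least $2^{t-1}$ variables outside $Z$ are therefore nonbasic among them. Because (ii) fails, one of these variables lies in $X$; call it $\phi(j)$. We have found a $Z$-path, of length between $1$ and $G(d,t-1)+1\le G^*$, from $U_j$ to a basis in which $\phi(j)$ is nonbasic.

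These paths, one for each $j\in X$, contain at most $W$ bases. Take a program that matches the forecast on all of them. In it, every variable with positive reduced cost at $U_j$ belongs to $Z\cup\{j\}$. Thus $U_j$ is optimal on the face where those variables vanish. The path from $U_j$ strictly increases the objective and ends on the corresponding face for $\phi(j)$. It follows that $U_{\phi(j)}$ has strictly greater value than $U_j$ for every $j\in X$. This is impossible when $j$ maximizes the value of $U_j$. ∎

**Proof of Proposition 4.** The type of a program records its feasible bases and their reports. It is determined by the signs of the minors of

$$\begin{pmatrix}M&b\\ c&0\end{pmatrix}.$$

There are $2^{O(m)}$ minors, of degree at most $m$ in $O(m^2)$ variables. The sign pattern bound of Section 3 gives $\log Q=O(m^3)$.

Run the procedure of Section 2, but forecast a report only when a fraction greater than $1-1/W$ of $\mathscr C$ gives it. By the union bound, any $W$ forecasts are matched by one type. Since $2^{t^*}>m$, Lemma 3 with $Z=\emptyset$ and $t=t^*$ provides a path of length at most $G^*$ to a terminal basis.

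As in Proposition 1, all pivots made are improving. A round that does not end at an optimum multiplies $|\mathscr C|$ by at most $\max\{1/W,\,1-1/W\}=1-1/W$. The number of pivots is therefore at most $G^*(1+W\ln Q)=m^{O(\log m)}$. ∎

## 6. Conclusions

We have shown that error-free comparisons between neighboring deterministic policies suffice to reach an exactly optimal policy in polynomially many improving steps. The result covers the imprecise reward model of White and El-Deib, wholly unknown discounted Markov decision processes, and discounted turn-based stochastic games. For bounded, nondegenerate linear programs the corresponding bound is quasi-polynomial.

The bounds that are independent of the data concern information only. We have not given a polynomial-time rule for unknown transitions, nor a polynomial-time algorithm for games. It remains open whether such a rule exists, whether the factor $n^2$ in Proposition 1 can be reduced, and how the procedure should treat mistaken answers.
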